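\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{propA}{Proposition A}
\newtheorem*{thmA}{Theorem A}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bq}{\bar q}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{When is a neural network a sum of spin glasses?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barra, Genovese, Guerra and Tantari found that the replica symmetric pressure of the Hopfield network with Gaussian patterns is a linear combination of the pressures of a Sherrington--Kirkpatrick (SK) model and of a Gaussian spin glass. They asked what remains of this structure when replica symmetry is broken. We answer in zero external field. Everywhere beyond the critical line the decomposition fails by an extensive amount, and so does the comparison with any two independent Gaussian Hamiltonians, one on each party, whose total covariance dominates that of the network. For a connected network of Ising layers with Gaussian pair couplings, such a comparison can be asymptotically exact if and only if the network is annealed or balanced. The reason is a rigidity property of the SK model: Parisi measures at different temperatures below the critical one are never dilations of each other.
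We also determine how much of the SK glassiness the Hopfield network keeps. Its correction to replica symmetry is a fraction of that of its SK component. At fixed SK temperature this fraction increases strictly with the load $\alpha$, from $0$ to $1$, and at the critical line it tends to $\sqrt\alpha/(1+\sqrt\alpha)$. This critical law holds for binary patterns too.
\end{abstract}

\section*{Introduction}

A Hopfield network \cite{hopfield} storing $\alpha N$ patterns on $N$ neurons becomes a spin glass at the inverse temperature $\beta_c=1/(1+\sqrt\alpha)$, as predicted by Amit, Gutfreund and Sompolinsky \cite{ags}. With Gaussian patterns (the \emph{analogical} network) it is equivalent to a bipartite glass with one Ising party and one Gaussian party. Barra, Genovese, Guerra and Tantari \cite{BGGT} interpolated between this system and two independent glasses, one on each party. For the limiting pressures they obtained
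\begin{equation}\label{bggt}
A(\alpha,\beta)\ \ge\ A_{SK}(\beta_1)-\frac{\beta_1^2}{4}+\alpha A_{Gauss}(\beta_2,\beta),\qquad \beta_1\beta_2=\sqrt\alpha\,\beta .
\end{equation}
They showed that equality can be reached for $\beta\le\beta_c$. For $\beta>\beta_c$ they showed that the replica symmetric (RS) approximations of the two sides coincide at a suitable $\beta_1$. Now the SK model breaks replica symmetry, while the Gaussian glass does not \cite{gauss}. Their paper closes by asking how these two tendencies compete inside the network, and how much of the picture carries over to binary patterns.

The comparison was later extended to deep Boltzmann machines \cite{ABCM} and to balanced multi-species models \cite{BS}. Chen, Issa and Mourrat \cite{CIM} computed the pressure of non-convex multi-species Ising models, and proved that the comparison is exact in the balanced case. For the Hopfield model the thermodynamic limit and variational formulas for it are now available \cite{Ali,BD,CCM1,CCM2}, and Camilli, Contucci and Mingione \cite{CCM1} proved that the analogical network breaks replica symmetry for all $\beta>\beta_c$. There are also dual formulas which optimize over one convex function for each layer \cite{BCHIM,CIMconvex}. Those functions need not be covariances, so the formulas leave open whether a network is a sum of actual spin glasses. That is the question studied here. There is no external field anywhere in the paper.

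Our first results measure the competition. Let $\Delta$ be the RS pressure of the analogical network minus its true pressure, and let $\Delta_{SK}$ be the same quantity for the SK component selected in \cite{BGGT}. If the decomposition survived, the ratio $\cG=\Delta/\Delta_{SK}$ would be $1$. We prove that $0<\cG<1$ for all $\beta>\beta_c$, and that at fixed $\beta_1$ the ratio increases strictly with the load, from $0$ to $1$ (Theorem \ref{load}). At fixed $\alpha$, as $\tau=1-\beta_c/\beta\downarrow0$,
\begin{equation}\label{law}
A=A^{RS}-\frac{2}{45}\,\frac{\sqrt\alpha}{1+\sqrt\alpha}\,\tau^5+O(\tau^6),\qquad \cG\to\frac{\sqrt\alpha}{1+\sqrt\alpha},
\end{equation}
for Gaussian and for binary patterns (Theorem \ref{critical}).

Our main results show that no other choice of components repairs the decomposition. We allow on each party an arbitrary Gaussian Hamiltonian, with no symmetry and no bound on its variance. We only require that the sum of the covariances dominate that of the network, which is the hypothesis behind (\ref{bggt}). For the analogical network the best bound of this kind is exact if and only if $\beta\le\beta_c$ (Theorem \ref{nohop}). For a connected network of Ising layers with Gaussian pair couplings, it is exact if and only if the network is annealed or balanced (Theorem \ref{nomach}). Thus the known cases are the only ones. The last proof rests on a property of the SK model which may be useful elsewhere: in the glassy phase, the Parisi measure determines the temperature even when it is known only up to dilation (Theorem A).

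We take from the recent literature the pressure formulas of \cite{CIM,CCM2} and the concavity of the one-body functionals \cite{CIM,CM,Ho}. Theorems \ref{nomach} and A also use Lopatto's theorem \cite{Lopatto} that the support of the SK Parisi measure is an interval. Our reduction of arbitrary Hamiltonians to mean field ones adapts a concavity argument of \cite{BCHIM}.

Section One sets up the models and their variational description. Section Two extends the decomposition beyond replica symmetry and studies the ratio $\cG$. Section Three classifies the networks that are sums of spin glasses. After the conclusions, an appendix proves the rigidity of Parisi measures.

\section{The networks and their variational description}

\subsection{The analogical network and the layered machines}

Let $\eta$ be a standard Gaussian variable and $f(t)=\E\tanh^2(\eta\sqrt t)$. The function $f$ is increasing, and $f(t)/t$ decreases strictly from $1$ to $0$. So for $b>1$ the equation $q=f(b^2q)$ has one positive solution $\bq(b)$, which increases continuously from $0$ to $1$ with $b$.

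The \emph{analogical network} has neurons $\sigma\in\{\pm1\}^N$ and $K$ independent standard Gaussian patterns $\xi^\mu\in\R^N$, with $K/N\to\alpha>0$. Its pressure, diagonal terms included, is
\begin{equation}\label{press}
A(\alpha,\beta)=\lim_{N\to\infty}\frac1N\E\ln\sum_\sigma\exp\Big(\frac{\beta}{2N}\sum_{\mu\le K}(\xi^\mu\cdot\sigma)^2\Big).
\end{equation}
For $\beta>\beta_c$ there is exactly one $b>1$ such that
\begin{equation}\label{bdef}
1/\beta=1-\bq(b)+\sqrt\alpha/b ,
\end{equation}
since the right side decreases from $1+\sqrt\alpha$ to $0$. These are the RS equations of \cite{BGGT}, with $\beta_1=b$ and $\beta_2=1-\beta(1-\bq)$. We may therefore use $(\alpha,b)\in(0,\infty)\times(1,\infty)$ as coordinates on the glassy region.

A \emph{machine} consists of a fixed number of Ising layers, of sizes $N_s$, with $\sum_sN_s=N$ and $N_s/N\to\lambda_s>0$. Write $R_s=\sigma_s\cdot\sigma_s'/N_s$ for the overlaps. The Hamiltonian $H$ is a centered Gaussian process with covariance
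\[
C_H=NQ(R),\qquad Q(r)=\frac12\sum_{s,t}\lambda_sM_{st}\,r_sr_t .
\]
Here $M$ is nonnegative and irreducible, $\lambda_sM_{st}=\lambda_tM_{ts}$, and the temperature is absorbed in $M$. This covers restricted and deep Boltzmann machines and all connected multi-species SK models. One layer with $M=b^2$ is the SK model at inverse temperature $b$.

The machine is \emph{annealed} if the spectral radius $\varrho(M)$ is at most $1$, and \emph{balanced} if all rows of $M$ have the same sum. When $\varrho(M)>1$, the RS equations $\bq_s=f((M\bq)_s)$ have one positive solution. Existence follows by monotone iteration from a small multiple of the Perron vector. Uniqueness follows by applying $f(ct)<cf(t)$, $c>1$, to the largest ratio between the coordinates of two solutions. We set $b_s^2=(M\bq)_s/\bq_s$, so that $b_s>1$ and $\bq_s=\bq(b_s)$.

\subsection{Splitting a network into independent glasses}

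For a centered Gaussian process $X$ with covariance $C$, and a reference measure $\nu$, let
\[
\Psi(X,\nu)=\E\ln\int e^{X(x)-C(x,x)/2}\,d\nu(x).
\]
Along a linear interpolation of covariances, the derivative of $\Psi$ is $-\frac12\E\langle\dot C(x,x')\rangle$, where $x,x'$ are independent Gibbs samples. This gives the classical comparison
\begin{equation}\label{kahane}
C\ge C'\ \text{ pointwise}\quad\Longrightarrow\quad\Psi(X,\nu)\le\Psi(X',\nu).
\end{equation}
For continuous processes on $\R^K$ one applies it on balls and uses monotone convergence.

Each Ising layer carries its uniform probability $\nu_s$. The analogical network has a second party $z\in\R^K$, with $d\nu_2=e^{\beta|z|^2/2}d\mu(z)$, where $\mu$ is the standard Gaussian measure. Its Hamiltonian is $H=\sqrt{\beta/N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu$. Then $C_H=\beta R_1\,z\cdot z'$ and $N^{-1}\Psi(H,\nu_1\otimes\nu_2)\to A-\ln2$.

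A \emph{splitting} of either kind of network is a family of independent centered Gaussian processes $X_s$, one on each party, with continuous sample paths, whose covariances satisfy
\begin{equation}\label{dom}
\sum_sC_s(x_s,x_s')\ge C_H(x,x')\qquad\text{for all }x,x'.
\end{equation}
By (\ref{kahane}), the \emph{defect}
\[
\delta=\liminf_{N\to\infty}\ \inf_{\text{splittings}}\ \frac1N\Big[\Psi\big(H,\textstyle\bigotimes_s\nu_s\big)-\displaystyle\sum_s\Psi(X_s,\nu_s)\Big]
\]
is nonnegative. We say that the network \emph{is a sum of spin glasses} if $\delta=0$. The bound (\ref{bggt}) comes from the splitting $C_1=N\beta_1^2R_1^2/2$, $C_2=\beta_2^2(z\cdot z')^2/2K$, with $\beta_1\beta_2=\beta\sqrt{K/N}$.

\subsection{The entropy of an Ising layer}

A \emph{path} is a bounded, nondecreasing, right-continuous map $h:[0,1)\to\R_+$. Numbers are identified with constant paths, and integrals of paths are over $[0,1)$. Let $x_h(t)=|\{u:h(u)\le t\}|$ be the distribution function of $h$. The paths with values in $[0,1]$ form a convex set $\cM$, compact in $L^1$. For $p\in\cM$ put
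\[
\ell_p(q)=\int_q^1x_p(r)\,dr=1-\int\max(p,q).
\]
Given $h$, let $\Phi$ and $Y$ solve
\[
\Phi_t+\tfrac12(\Phi_{yy}+x_h\Phi_y^2)=0,\qquad dY_t=x_h(t)\Phi_y(t,Y_t)\,dt+dB_t ,
\]
with $\Phi=\ln\cosh y-t/2$ for $t\ge\sup h$, and $Y_0=0$. Define
\[
\gamma(h)=\Phi(0,0),\qquad \Gamma_h(t)=\E\Phi_y(t,Y_t)^2,\qquad p_h=\Gamma_h\circ h .
\]
We use the following known facts.
\begin{itemize}
\item[(F1)] $\Phi$ is even in $y$, $|\Phi_y|<1$, $0<\Phi_{yy}\le1$, and each higher $y$-derivative is bounded uniformly in $h$. Along $Y$ one has $d\Phi_y=\Phi_{yy}dB$ and $d\Phi_{yy}=-x_h\Phi_{yy}^2dt+\Phi_{yyy}dB$. See \cite{AC,JT} and \cite[Lemma 3.1]{CIMconvex}.
\item[(F2)] $\gamma$ is Lipschitz in $L^1$, and its derivative at $h$ towards $h'$ is $-\frac12\int p_h(h'-h)$. It is concave in $h$ \cite{CIM,Ho}; see also \cite[Proposition 1]{CCM2}.
\item[(F3)] $\gamma$ is convex in $x_h$, and $\gamma(h')\ge\gamma(h)+\frac12\int_0^\infty\Gamma_h\,(x_{h'}-x_h)\,dt$ \cite{AC,JT}.
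\end{itemize}
By (F1), $\Gamma_h'=\E\Phi_{yy}^2>0$, and $\Gamma_h$ maps $[0,\infty)$ onto $[0,1)$. Call its inverse $t_h$. Also $\E\Phi_{yy}(t,Y_t)=\int_t^\infty x_h\,d\Gamma_h=\ell_{p_h}(\Gamma_h(t))$. Hence
\begin{equation}\label{tprime}
\frac1{t_h'(q)}=\ell_{p_h}(q)^2+\Var\Phi_{yy}(t,Y_t)\Big|_{t=t_h(q)},\qquad t_h(q)\ge q+\frac{q^2}2 .
\end{equation}
The inequality follows from $\Gamma_h'\le\E\Phi_{yy}\le1-\Gamma_h$. The \emph{entropy} of $p\in\cM$ is
\[
S(p)=\sup_h\Big\{\gamma(h)+\frac12\int hp\Big\}.
\]
It is nonnegative, nondecreasing, convex and lower semicontinuous in $p$.

\begin{lemma}\label{dual}
\begin{itemize}
\item[(a)] A path $h$ attains the supremum in $S(p)$ if and only if $p=p_h$.
\item[(b)] Suppose that $p$ minimizes $S+U$ on $\cM$, with finite value. If, for some path $h$, the derivative of $U$ at $p$ towards $p_h$ is $-\frac12\int h(p_h-p)$, then $p=p_h$.
\item[(c)] If $\sup p<1$, then $p=p_h$ for a path $h$ with $f(\sup h)\le\sup p$.
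\item[(d)] $S$ is also convex as a function of $x_p$. For every $p\in\cM$ and every path $h$,
\begin{equation}\label{subgrad}
S(p)\ge S(p_h)-\frac12\int_0^1t_h(q)\,\big(x_p(q)-x_{p_h}(q)\big)\,dq .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Sufficiency is (F2). Conversely, let $h$ be a maximizer and $G(u)=\int_u^1(p_h-p)$. Variations in the directions $1_{[u,1)}$ and $-h$ give $G\ge0$ and $\int G\,dh=0$, where $dh$ includes an atom $h(0)$ at $0$. So $G$ vanishes at $1$ and on the support of $dh$. On a complementary interval $p_h$ is constant, so $G$ is convex. Either $G$ vanishes at both ends of the interval, or the interval contains $0$. In the second case $p_h=0$ on it and $G$ is nondecreasing. In both cases $G\le0$ there. Thus $G=0$.

(b) Minimality and convexity of $S$ give $S(p_h)-S(p)\ge\frac12\int h(p_h-p)$. By (a) this reads $S(p)\le\gamma(h)+\frac12\int hp$, and (a) applies again.

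(c) Choose $L$ with $f(L)>\sup p$, and maximize over the compact set of paths $h\le L$. Let $T=\sup h$ for a maximizer. The drift of $Y$ points away from $0$, so $|Y_T|$ stochastically dominates $|B_T|$ and $\Gamma_h(T)\ge f(T)$. If $f(T)>\sup p$, then $p_h>p$ on $\{h>T-\varepsilon\}$ for small $\varepsilon$, and moving towards $\min(h,T-\varepsilon)$ increases the functional. So $f(T)\le\sup p$ and $T<L$. By concavity $h$ is a global maximizer.

(d) Given $h$, let $\bar h$ be its average on each level interval of $p$. Then $\bar h=\theta\circ p$ for a bounded nondecreasing function $\theta\geq0$, and $\int\bar hp=\int hp$. Since $p_{\bar h}$ is a function of $p$, (F2) gives $\gamma(h)\le\gamma(\bar h)$. Therefore $S(p)=\sup_\theta\{\gamma(\theta\circ p)+\frac12\int p\,\theta(p)\}$, and each term is convex in $x_p$ by (F3). If $\sup p<1$, test $S(p)$ with the path $t_h\circ p$, apply (F3), and substitute $t=t_h(q)$. This gives (\ref{subgrad}). The general case follows from $S(p)\ge S(\min(p,r))$ as $r\uparrow1$.
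\end{proof}

\subsection{The pressures}

For Ising layers with covariance $NQ(R)$, where $Q$ is any polynomial with nonnegative coefficients, it is proved in \cite{CIM} (see \cite[Corollary 1]{CCM2} for this form) that
\begin{equation}\label{hopf}
\lim_{N\to\infty}\frac1N\Psi\big(H,\textstyle\bigotimes_s\nu_s\big)=\displaystyle\min_{p_s\in\cM}\Big\{\sum_s\lambda_sS(p_s)-\frac12\int Q(p)\Big\}.
\end{equation}
In the SK case a minimizer satisfies $p=p_{b^2p}$ by Lemma \ref{dual}(b). Its value is then the Parisi functional $\gamma(b^2p)+\frac{b^2}4\int p^2$. So its law is the Parisi measure, which is unique \cite{AC}. For $b\le1$ the minimum is $0$ and the minimizer is $p=0$.

For the analogical network we need the known solution \cite{CCM1,CCM2} in the form
\begin{equation}\label{hop}
A=\ln2+\min_{p\in\cM}\{S(p)+V(p)\},\qquad V(p)=\frac{\alpha\beta}2\int_0^1\frac{dq}{1-\beta\ell_p(q)} .
\end{equation}
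Here $V=\infty$ unless $\beta\ell_p(0)<1$. The integral diverges when $\beta\ell_p(0)=1$, so $V$ is continuous with values in $(0,\infty]$ and the minimum is attained.

Let us derive (\ref{hop}). Restrict $z$ to the sphere $|z|^2=K\rho$, with its uniform probability. By \cite[Proposition 3]{CCM2} the limiting pressure is
\[
\ln2+\frac{\alpha\beta\rho}2+\inf_{p,\tilde p\in\cM}\ \sup_h\Big\{S(p)+\alpha\gamma_\circ(h)+\frac\alpha2\int(h-\beta\rho p)\tilde p\Big\},
\]
where $\gamma_\circ$ is the spherical analogue of $\gamma$. It is concave \cite{CM}. It also satisfies $\gamma_\circ(h)-\gamma_\circ(h')\le\frac12\max_{\tilde p\in\cM}\int(h'-h)\tilde p$, because in finite dimension its gradient is $-\frac12$ times a conditional mean overlap, which lies in $\cM$. By the minimax theorem, the optimization over $\tilde p$ and $h$ therefore gives $S(p)+\alpha\gamma_\circ(\beta\rho p)$. Talagrand's formula \cite{Tal} states that, for $h\le T$,
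\[
2\gamma_\circ(h)+T=\inf_{a>\int_0^Tx_h}\Big\{a-1-\ln a+\int_0^T\frac{dt}{a-\int_t^Tx_h}\Big\}
\]
(both sides are continuous in $h$, so the case of step paths suffices).

The pressure at fixed radius concentrates, and it is Lipschitz in $\sqrt\rho$ with constant $O(\|\xi\|_{op}/\sqrt N)$. So Laplace's method applies, with radial weight $\frac\alpha2(1+\ln\rho-\rho)$. Taking $T=\beta\rho$ and $a=\rho c$, we get
\[
A-\ln2=\sup_{\rho>0}\inf_{c>0}\Big\{\frac{\alpha\rho}2(c-1)+U(c)\Big\},
\]
\[
U(c)=-\frac\alpha2\ln c+\inf_{\beta\ell_p(0)<c}\Big\{S(p)+\frac{\alpha\beta}2\int_0^1\frac{dq}{c-\beta\ell_p}\Big\}.
\]
The last bracket is jointly convex in $(c,x_p)$ by Lemma \ref{dual}(d). Thus $U$ is finite, convex and strictly decreasing. Choosing $-\alpha\rho/2\in\partial U(1)$ shows that $A-\ln2=U(1)$, which is (\ref{hop}).

The RS pressures are the values of the functionals in (\ref{hopf}) and (\ref{hop}) at the constant paths $\bq_s$ and $\bq$. In each model $\Delta$ denotes the RS pressure minus the true one. For the SK model we write $\Delta_{SK}(b)$.

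\section{The decomposition beyond replica symmetry}

\subsection{An exact sum rule}

Fix $b>1$ and $\bq=\bq(b)$. Then $\Delta_{SK}(b)=-\min F_b$, where
\[
F_b(p)=S(p)-S(\bq)-\frac{b^2}4\int(p^2-\bq^2).
\]
Put $d=\ell_p-(1-\bq)$, and let $d_0(q)=\min(0,\bq-q)$ be the same function for $p=\bq$. Since $\ell_p(q)\le1-q$,
\begin{equation}\label{between}
d_0(q)\text{ lies between }0\text{ and }d(q).
\end{equation}
Moreover $\int_0^1(d-d_0)\,dq=-\frac12\int(p^2-\bq^2)$.

For the analogical network let $\kappa=b/\sqrt\alpha$. Equation (\ref{bdef}) gives $\beta/(1-\beta\ell_p)=\kappa/(1-\kappa d)$. Separating the part of $V$ that is linear in $d$, we obtain from (\ref{hop})
\begin{equation}\label{sumhop}
\Delta=-\min_p\{F_b(p)+\cE_\kappa(p)\},\qquad \cE_\kappa(p)=\frac{b^2}2\int_0^1[e_\kappa(d)-e_\kappa(d_0)]\,dq ,
\end{equation}
where $e_\kappa(d)=\kappa d^2/(1-\kappa d)$, and $\cE_\kappa=\infty$ unless $\kappa d(0)<1$. Both $e_\kappa$ and $\partial_\kappa e_\kappa=d^2/(1-\kappa d)^2$ increase strictly with $|d|$ on each side of $0$. By (\ref{between}), for $p\neq\bq$ the energy $\cE_\kappa(p)$ is positive, and it increases strictly with $\kappa$ as long as it is finite. So the Gaussian party acts on the SK component as a restoring force towards replica symmetry.

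For a machine with $\varrho(M)>1$, write $p_s=\bq_s\phi_s$. Completing the squares in (\ref{hopf}) gives
\begin{equation}\label{summach}
\Delta=-\min\Big\{\sum_s\lambda_sF_{b_s}(\bq_s\phi_s)+\frac18\sum_{s,t}\lambda_sM_{st}\bq_s\bq_t\int(\phi_s-\phi_t)^2\Big\}.
\end{equation}
We define the \emph{glassiness} of the analogical network and of a machine, respectively, as
\[
\cG=\frac{\Delta}{\Delta_{SK}(b)},\qquad\qquad\cG=\frac{\Delta}{\sum_s\lambda_s\Delta_{SK}(b_s)} .
\]

\subsection{Glassiness as a function of the load}

We first check that all these corrections are positive. Take $p^\theta=\bq\,1_{[\theta,1)}$. By Lemma \ref{dual}(c), $p^\theta=p_h$ with $h=h_\theta1_{[\theta,1)}$ and $h_\theta\le\bar h:=b^2\bq$. The equation $\Gamma_h(h_\theta)=\bq$ reads $f(h_\theta)=\bq+O(\theta)$, so $h_\theta\to\bar h$ as $\theta\downarrow0$. Moreover
\[
S(p^\theta)=\frac1\theta\ln\E\cosh^\theta(\eta\sqrt{h_\theta})-\frac{h_\theta}2+\frac{1-\theta}2h_\theta\bq .
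\]
Expand in $\theta$ at fixed $h_\theta$, and bound the term of order zero by $S(\bq)$. This gives
\[
F_b(p^\theta)\le\frac\theta2\Big[\Var\ln\cosh(\eta\sqrt{\bar h})-\frac{\bar h\bq}2\Big]+o(\theta).
\]
The bracket is negative. Indeed, the Hermite expansion gives $\Var G(\eta)<\frac12\E G'(\eta)^2$ for even $G$ which is not a polynomial of degree at most two. On the other hand $\cE_\kappa(p^\theta)=O(\theta^2)$, and the last term of (\ref{summach}) vanishes when all $\phi_s=1_{[\theta,1)}$. Hence $0<\cG\le1$ in both cases.

For a constant path $q$ we have $S(q)-b^2q^2/4\ge\gamma(b^2q)+b^2q^2/4$, with equality at $\bq$. The right side has derivative $\frac{b^2}2(q-f(b^2q))$, so it is smallest at $\bq$. Thus $F_b\ge0$ on constants, and
\begin{equation}\label{nonconst}
\text{no minimizer in (\ref{sumhop}) or (\ref{summach}) is constant in }u.
\end{equation}

Now let $p$ minimize (\ref{sumhop}), and let $0\le\kappa'<\kappa$. Since $p\ne\bq$, we have $\cE_{\kappa'}(p)<\cE_\kappa(p)$. So at fixed $b$ the correction $\Delta$ decreases strictly in $\kappa$, and its value at $\kappa=0$ is $\Delta_{SK}(b)$. Testing with the SK minimizer shows that $\Delta\to\Delta_{SK}(b)$ as $\kappa\to0$.

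For large $\kappa$, note that on the domain of $\cE_\kappa$
\[
S(p)-S(\bq)\ge\frac{\bar h}2\int(p-\bq)=-\frac{\bar h}2d(0)\ge-\frac{b^2}{2\kappa},
\]
\[
V(p)-V(\bq)=\frac{b^2}2\int_0^1\Big[\frac d{1-\kappa d}-\frac{d_0}{1-\kappa d_0}\Big]dq\ge-\frac{b^2}{2\kappa}.
\]
Hence $\Delta\le b^2/\kappa=b\sqrt\alpha$. We have proved the following.

\begin{theorem}\label{load}
For the analogical network with $\alpha>0$ and $\beta>\beta_c$, the sum rule (\ref{sumhop}) holds and $0<\cG<1$. Along each curve $b=\mathrm{const}>1$, the glassiness $\cG$ is strictly increasing in $\alpha$. It tends to $0$ as $\alpha\to0$ and to $1$ as $\alpha\to\infty$.
\end{theorem}

\begin{remark}
The inequality $\Delta>0$ recovers the breaking of replica symmetry proved in \cite{CCM1} through the de Almeida--Thouless condition.
\end{remark}

\subsection{The approach to the critical line}

We now let $b\downarrow1$, so that $\bq\to0$. Fix $L\ge2$; implied constants may depend on $L$. For a path $\phi\le L$ define
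\[
\psi_\phi(r)=1-\int\max(\phi,r),\qquad \psi_1(r)=\min(0,1-r),\qquad w(r)=\tfrac13-r^2,
\]
\[
I_2(\phi)=\int_0^L(\psi_\phi^2-\psi_1^2)\,dr\ge0,\qquad I_1(\phi)=\int_0^Lw\,(\psi_\phi-\psi_1)\,dr .
\]
If $p=\bq\phi$, then $d(\bq r)=\bq\psi_\phi(r)$.

\begin{lemma}\label{landau}
As $b\downarrow1$ we have $b^2=(1-\bq)^{-2}-\frac23\bq^2+O(\bq^3)$ and, uniformly in $\phi\le L$,
\[
F_b(\bq\phi)=\big(\tfrac12+O(\bq)\big)\bq^3I_2(\phi)-\bq^4I_1(\phi)+O(\bq^6).
\]
\end{lemma}

\begin{proof}
Let $p\le L\bq$. By Lemma \ref{dual}(c), $p=p_h$ with $\sup h=O(\bq)$. Consider times $t=O(\bq)$. The equation for $\Phi$ and (F1) show that $\Phi_{yyyy}$ differs from the fourth derivative of $\ln\cosh$ by $O(\bq)$. By evenness,
\[
\Phi_{yy}(t,y)=\Phi_{yy}(t,0)-y^2+O(\bq y^2+y^4),\qquad \Phi_{yy}(t,0)=1+O(\bq).
\]
Since $|\Phi_y|\le|y|$, the difference $Y_t-B_t$ is $O(\bq^{3/2})$ in every $L^n$. Therefore $\Var\Phi_{yy}(t,Y_t)=2t^2+O(\bq^3)$ and $\Gamma_h'=1+O(\bq)$. By (\ref{tprime}),
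\begin{equation}\label{texp}
t_h'(q)=\ell_p(q)^{-2}-2q^2+O(\bq^3),\qquad 0\le q\le L\bq .
\end{equation}
For $p=\bq$ we have $t_h(\bq)=b^2\bq$. Averaging (\ref{texp}) over $[0,\bq]$ gives the expansion of $b^2$.

Now join $\bq$ to $p=\bq\phi$ by interpolating the distribution functions linearly, so that $d_\theta=d_0+\theta(d-d_0)$. Let $t_\theta$ be the corresponding functions $t_h$. By (\ref{subgrad}) and an integration by parts, the restriction of $F_b$ to this segment has, at every $\theta\in[0,1]$, a supporting line of slope $\frac12\int_0^{L\bq}(b^2-t_\theta')(d-d_0)\,dq$. By (\ref{texp}),
\[
\tfrac12\big(b^2-t_\theta'(q)\big)=(1+O(\bq))\,d_\theta(q)+q^2-\tfrac13\bq^2+O(\bq^3).
\]
By (\ref{between}) we have $d_\theta(d-d_0)\ge0$ and $\bq^3|d-d_0|\le\bq(d^2-d_0^2)+\bq^5$. Integrating in $\theta$ and setting $q=\bq r$ completes the proof.
\end{proof}

The limiting problem can be solved explicitly. Let $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(0,1)$, so that $\|w\|^2=4/45$. We claim that, as $a\downarrow0$,
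\begin{equation}\label{model}
\tfrac12I_2(\phi)-aI_1(\phi)\ge\tfrac12\|\psi_\phi-aw\|^2-\tfrac2{45}a^2-O(a^3).
\end{equation}
On $(0,1)$ we complete the square. For $r>1$ put $m=\psi_1-\psi_\phi\ge0$. The integrand is then $\frac12m^2+(r-1)m-a(r^2-\frac13)m$. It is nonnegative when $r-1\ge aL^2$, and always at least $-a^2L^4/2$. This proves (\ref{model}).

Let $r_a=1+O(a)$ solve $aw(r)=1-r$. Let $\phi^a$ have distribution function $2ar$ on $[0,r_a)$ and $1$ afterwards. Then $\psi_{\phi^a}=aw$ on $[0,r_a]$ and $\psi_{\phi^a}=\psi_1$ afterwards. Thus
\begin{equation}\label{trial}
I_2(\phi^a)=\tfrac4{45}a^2+O(a^3),\qquad I_1(\phi^a)=\tfrac4{45}a+O(a^2),
\end{equation}
and (\ref{model}) is sharp.

\medskip
\noindent\emph{The analogical network.} Fix $\alpha$. We first show that only paths $p\le L\bq$ matter. Given $p$, let $\hat p=\min(p,L\bq)$, let $\hat d$ be its function $d$, and put
\[
J=\int_{L\bq}^1q\,(1-x_p(q))\,dq=\int_0^1(\hat d-d)\,dq .
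\]
By (\ref{subgrad}) and (\ref{tprime}), $S(p)-S(\hat p)\ge\frac12(1+L\bq/2)J$. Since $d\le\hat d\le\bq$, we also have $V(p)-V(\hat p)\ge-\frac12b^2(1-\kappa\bq)^{-2}J$. Now $b^2(1-\kappa\bq)^{-2}=1+O(\bq)$, with a constant independent of $L$. So for $L$ large enough the truncation does not increase $F_b+\cE_\kappa$. The same argument applies to $F_b$ alone.

On truncated paths $\cE_\kappa(\bq\phi)=(\kappa/2+O(\bq))\bq^3I_2(\phi)$, because $e_\kappa'(d)=2\kappa d\,(1+O(\bq))$. Apply Lemma \ref{landau}, (\ref{model}) and (\ref{trial}) with $a=\bq/(1+\kappa)+O(\bq^2)$, and then again with $\kappa=0$. The result is
\begin{equation}\label{fifth}
\Delta=\frac2{45}\,\frac{\bq^5}{1+\kappa}+O(\bq^6),\qquad\Delta_{SK}(b)=\frac2{45}\,\bq^5+O(\bq^6).
\end{equation}
Finally $1/b=1-\bq+O(\bq^2)$. So $\kappa=\alpha^{-1/2}+O(\bq)$, and (\ref{bdef}) gives $\bq=\tau+O(\tau^2)$.

\medskip
\noindent\emph{Binary patterns.} For $\beta<1$ the limit (\ref{press}) is unchanged if the pattern entries are independent symmetric signs. Binary patterns are treated at all temperatures in \cite{Ali}, but this case has a short proof. Exchange one pattern $\xi$ at a time. It contributes $\E\ln\langle G(\xi\cdot\sigma/\sqrt N)\rangle$, where $G(m)=e^{\beta m^2/2}$ and the Gibbs average does not involve $\xi$. Choose a smooth $\tilde G$, constant near infinity, with $1\le\tilde G\le G$ and $\tilde G=G$ on $[-n,n]$. Replacing $G$ by $\tilde G$ costs at most $\max_\sigma\E(G-\tilde G)(\xi\cdot\sigma/\sqrt N)$. For both laws the tails of $\xi\cdot\sigma/\sqrt N$ are at most $2e^{-m^2/2}$. As $\beta<1$, the cost tends to $0$ when $n\to\infty$, uniformly in $N$. For $\tilde G$, the third derivatives in each $\xi_i$ are $O(N^{-3/2})$, so Lindeberg's replacement costs $O(N^{-1/2})$. Each exchange thus costs $o(1)$, uniformly. Since $\beta_c<1$, this covers a neighborhood of every critical point.

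\medskip
\noindent\emph{Machines.} Let $M=\beta^2M_0$, with $M_0$ fixed, and let $\varrho(M)\downarrow1$. Since $f(t)<t$ for $t>0$, the RS equations have only the zero solution when $\varrho(M)=1$. So $\varepsilon=|\bq|\to0$, and $\bq/\varepsilon$ tends to the unit Perron vector $v$ of $M_0$. Put $m_k=\sum_s\lambda_s\bq_s^k$. Taking all $\phi_s=\phi^a$ in (\ref{summach}), with $a=m_4/m_3$, gives $\Delta\ge\frac2{45}m_4^2/m_3-O(\varepsilon^6)$.

Conversely, take a minimizer. We may assume that all $\phi_s\le L$, since truncation increases no term of (\ref{summach}). The minimum is negative, so Lemma \ref{landau} and (\ref{model}) show that $\|\psi_{\phi_s}\|=O(\varepsilon)$, that the last term of (\ref{summach}) is $O(\varepsilon^5)$, and that
\[
F_{b_s}(\bq_s\phi_s)\ge\tfrac12\bq_s^3\|\psi_{\phi_s}\|^2-\bq_s^4(\psi_{\phi_s},w)-O(\varepsilon^6).
\]
By irreducibility, $\sup_r|\psi_{\phi_s}-\psi_{\phi_t}|\le\|\phi_s-\phi_t\|=O(\varepsilon^{3/2})$ for all $s,t$. Replace all the $\psi_{\phi_s}$ by one of them, sum over $s$ and complete the square. This gives $\Delta\le\frac2{45}m_4^2/m_3+O(\varepsilon^{11/2})$. Together with (\ref{fifth}), we have obtained the next statement.

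\begin{theorem}\label{critical}
Fix $\alpha>0$. For the Hopfield network with Gaussian or with symmetric binary patterns, as $\tau=1-\beta_c/\beta\downarrow0$,
\[
\Delta=\frac2{45}\,\frac{\sqrt\alpha}{1+\sqrt\alpha}\,\tau^5+O(\tau^6),\qquad\cG=\frac{\sqrt\alpha}{1+\sqrt\alpha}+O(\tau).
\]
For a machine $M=\beta^2M_0$, with $M_0$ fixed and with Perron vector $v$, as $\varrho(M)\downarrow1$,
\[
\cG\longrightarrow\frac{\big(\sum_s\lambda_sv_s^4\big)^2}{\big(\sum_s\lambda_sv_s^3\big)\big(\sum_s\lambda_sv_s^5\big)} .
\]
\end{theorem}

\begin{remark}
For the SK model, the fifth order correction and the linear trial profile are familiar from the formal expansions near the critical point \cite{Parisi,TAK}. In the network the Gaussian party multiplies the coefficient of $I_2$ by $1+\alpha^{-1/2}$, and leaves the symmetry breaking term $I_1$ unchanged. This is the competition anticipated in \cite{BGGT}.
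\end{remark}

\section{The networks that can be split}

\subsection{Reduction to mean field components}

We now allow arbitrary splittings. The first step is to replace a Hamiltonian on an Ising layer by a symmetric one. The tool is concavity in the covariance. For covariances with a transitive symmetry this was proved in \cite[Proposition 5.5]{BCHIM}. We follow the same idea, with a prescribed marginal in place of the symmetry.

\begin{lemma}\label{concave}
Let $\pi$ be a probability with full support on a finite set. Then
\[
\varphi(C)=\min_k\Big\{\Psi(X,e^k\pi)-\int k\,d\pi\Big\}
\]
is smooth and concave along every segment of covariances $C$ of $X$. The minimum is over real functions $k$ on the set.
\end{lemma}

\begin{proof}
A $C^2$ map $g$ with positive definite matrix values is called N-log-concave if
\[
\sum_{i,j}u_j\cdot g\,\partial_j(g^{-1}\partial_ig)\,u_i\le0\qquad\text{for all vectors }u_i .
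\]
Affine substitutions and multiplication by a Gaussian density preserve this property. By Raufi's theorem \cite{Raufi}, in the form \cite[Theorem 1]{CE}, so does integration over some of the variables, provided the integral converges absolutely.

Let the set have $n+1$ points. Put $\Lambda(y)=\ln(1+\sum_{i\le n}e^{y_i})$ and $g=\nabla^2\Lambda$. From $g=\diag(\nabla\Lambda)-\nabla\Lambda\nabla\Lambda^T$ one computes
\[
\big(g\,\partial_j(g^{-1}\partial_ig)\big)_{ab}=-g_{ai}g_{bj}-g_{ij}g_{ab}.
\]
If $U$ has columns $u_i$, the quadratic form above equals $-\frac12\|g^{1/2}(U+U^T)g^{1/2}\|_{HS}^2$. So $g$ is N-log-concave. The same then holds for $\nabla^2\Theta$, where $\Theta(y)=\E\Lambda(y+Z)$ and $Z_i=X_i-X_{n+1}$.

Up to a term affine in $C$, $\varphi$ is the minimum of the strictly convex, coercive function $\Theta(y)-\sum_{i\le n}\pi_iy_i$. Along a segment, $\Theta_t=\frac12\sum_{i,j}U_{ij}\partial_{ij}\Theta$, where $U$ is the constant derivative of the covariance of $Z$. By the implicit function theorem,
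\[
\varphi''=\Theta_{tt}-\nabla\Theta_t\cdot(\nabla^2\Theta)^{-1}\nabla\Theta_t .
\]
This is one quarter of the quadratic form associated with $\nabla^2\Theta$, evaluated at $U$. Hence it is nonpositive.
\end{proof}

\begin{lemma}\label{sym}
Let $X$ be a centered Gaussian process on $\{\pm1\}^n$ with covariance $C$, and let $\nu$ be uniform. Let $\omega$ be the disorder average of the Gibbs measure associated with $\Psi(X,\nu)$, and let $D$ be its entropy relative to $\nu$. Then
\begin{equation}\label{ent}
\Psi(X,\omega)\ge\Psi(X,\nu)+D.
\end{equation}
Moreover, there is a polynomial $\chi_n(r)=\sum_{k=0}^nc_kr^k$, with $c_k\ge0$, having two properties.
\begin{itemize}
\item[(a)] For each $r\in[0,1]$ there is a random pair $(\sigma,\sigma')$ with $\E C(\sigma,\sigma')=n\chi_n(r)$. Its mean overlap $\bar r_n(r)$ is nonnegative and nondecreasing in $r$, and $|\bar r_n(r)-r|\le\sqrt{8D/n}$.
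\item[(b)] We have $\Psi(X,\nu)\le\Psi(\bar X,\nu)$, where, with independent standard Gaussians $J_E$,
\[
\bar X(\sigma)=\sum_k\Big(nc_k\Big/\binom nk\Big)^{1/2}\sum_{|E|=k}J_E\prod_{i\in E}\sigma_i .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Psi(X,e^k\nu)\ge\Psi(X,\nu)+\int k\,d\omega$ for every function $k$. Equivalently,
\begin{equation}\label{ent2}
\Psi(X,e^k\omega)-\int k\,d\omega\ge\Psi(X,\nu)+D\qquad\text{for every }k,
\end{equation}
which contains (\ref{ent}).

By Marton's inequality \cite{Marton}, there is a coupling $\pi$ of $\varsigma\sim\nu$ and $\sigma\sim\omega$ with mean Hamming distance at most $\sqrt{nD/2}$. Let $\tilde X(\varsigma)=\sum_\sigma\pi(\sigma|\varsigma)X(\sigma)$. Let $nc_k$ be the sum of the variances of its Fourier--Walsh coefficients of degree $k$. The covariance $\bar C$ of $\bar X$ is then the average of that of $\tilde X$ over the symmetries of the cube.

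For (a), take uniform $\varsigma,\varsigma'$ whose pairs of coordinates are independent and have correlation $r$. Draw $\sigma,\sigma'$ independently from $\pi(\cdot|\varsigma)$ and $\pi(\cdot|\varsigma')$. The Fourier expansion gives the value of $\E C$. It also shows that $\bar r_n$ is a polynomial with nonnegative coefficients. The bound on the Hamming distance gives the estimate on $\bar r_n$.

For (b), regard $X(\sigma)$ and $\bar X(\varsigma)$ as processes on the support of $\pi$. Averaging $k(\varsigma,\sigma)$ given $\sigma$, and using Jensen's inequality and (\ref{ent2}), we get $\varphi(C)\ge\Psi(X,\nu)$. By symmetry, the averaged Gibbs measure of $\bar X$ is $\pi$. So $k=0$ is optimal at $\bar C$, and $\varphi(\bar C)=\Psi(\bar X,\nu)$. The derivative of $\varphi$ at $\bar C$ towards $C$ is
\[
-\tfrac12\E\big\langle C(\sigma,\sigma')-\bar C(\varsigma,\varsigma')\big\rangle .
\]
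It vanishes. Indeed, averaging over $\sigma,\sigma'$ produces the covariance of $\tilde X$, and the averaged law of $(\varsigma,\varsigma')$ is invariant under the symmetries of the cube. Lemma \ref{concave} now gives $\varphi(C)\le\varphi(\bar C)$.
\end{proof}

Suppose from now on that $\delta=0$. Choose splittings whose loss is $o(N)$ along a subsequence, and apply Lemma \ref{sym} on each Ising layer. Replace $\nu_s$ by $\omega_s$ on these layers. By (\ref{ent}), the sum $\sum_s\Psi(X_s,\cdot)$ grows by at least $\sum_sD_s$. On the other hand $\Psi(H,\cdot)$ does not grow. This follows from Jensen's inequality, since by gauge symmetry the averaged Gibbs law of the Ising spins of the network is uniform. Comparison (\ref{kahane}) holds for the new measures as well. Therefore
\begin{equation}\label{small}
D_s=o(N),\qquad\text{and }\ \bar r_n(r)\to r\ \text{ uniformly on each Ising layer.}
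\end{equation}

Write $c'=\sum_{k\ge1}c_k$. The usual bound on a Gaussian maximum gives
\begin{equation}\label{rem}
n^{-1}\Psi(X,\nu)\le\sqrt{2c'\ln2}-(c_0+c')/2 .
\end{equation}
If $c'$ stays bounded, we pass to a further subsequence on which each $c_k$, $k\ge1$, converges. Then $\chi_n-c_0$ converges on $[0,1)$ to a power series $\chi$ with nonnegative summable coefficients, and
\begin{equation}\label{limsym}
\limsup\Big[\frac1n\Psi(X,\nu)+\frac{c_0}2\Big]\le\min_{p\in\cM}\Big\{S(p)-\frac12\int\chi(p)\Big\}.
\end{equation}
To see this, delete from $\bar X$ the terms of degree above $k_0$. By Jensen's inequality this can only increase $\Psi$. The remaining covariance is $n\sum_{k\le k_0}c_kR^k+O(1)$, so (\ref{hopf}) applies. Then let $k_0\to\infty$.

\subsection{The analogical network}

Assume $\beta>\beta_c$ and $\delta=0$. Averaging (\ref{dom}) over the pair in Lemma \ref{sym}(a) gives
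\begin{equation}\label{avg}
C_2(z,z')+N\chi_N(r)\ge\beta\,\bar r_N(r)\,z\cdot z',\qquad 0\le r\le1 .
\end{equation}
We use this in Guerra's hierarchical comparison \cite{Guerra}. Let $p$ be a step path, and take a Ruelle cascade whose overlap $r_{aa'}$ between leaves has the law of $p$. With $r=r_{aa'}$, both sides of (\ref{avg}) are covariances of processes indexed by $(z,a)$, since $\chi_N$ and $\bar r_N$ are nonnegative and nondecreasing. Apply (\ref{kahane}), and compute both sides by the cascade recursion \cite{Panbook}. We get
\begin{equation}\label{guerra}
\frac1N\Psi(X_2,\nu_2)-\frac12\int\chi_N(p)\le\frac{K}{\alpha N}\,V(\bar r_N\circ p).
\end{equation}
On the right, each coordinate of $z$ contributes the value at $(0,0)$ of the solution of the Parisi equation with terminal datum $\beta y^2/2$ at $q=1$. Writing $\ell=\ell_{\bar r_N\circ p}$, that solution is
\[
\frac{\beta y^2}{2(1-\beta\ell(q))}+\frac\beta2\int_q^1\frac{dr}{1-\beta\ell(r)} .
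\]

First take for $p$ a constant $r\in(0,1)$ with $\beta(1-r)<1$. By (\ref{rem}) and (\ref{guerra}), the pressure of the splitting is at most $V(r)+\sqrt{2c'\ln2}-(1-r)c'/2+o(1)$. Hence $c'$ is bounded. Next pass to the limit in (\ref{guerra}) for step paths with values below $1$, which are dense in $\cM$, and add (\ref{limsym}). The constants $c_0$ cancel, and
\[
\min(S+V)\le\min\Big(S-\frac12\int\chi\Big)+\min\Big(V+\frac12\int\chi\Big).
\]
A minimizer $p$ on the left must therefore minimize both functionals on the right. Put
\[
\zeta(r)=\int_0^r\frac{\alpha\beta^2\,dq}{(1-\beta\ell_p(q))^2}.
\]
The derivative of $V$ at $p$ towards $p'$ is $-\frac12\int\zeta(p)(p'-p)$. By Lemma \ref{dual}(b), $p=p_{\zeta\circ p}$, so $\sup p<1$. Thus $\chi'\circ p$ is bounded, and the same lemma gives $p=p_{\chi'\circ p}$.

Let $q_0$ and $q_1$ be the smallest and largest points in the support of the law of $p$. By (\ref{nonconst}), $q_0<q_1$. Now vary $V+\frac12\int\chi$ by mixing the law of $p$ with a point mass. The first order condition says that the function $G(r)=\chi(r)-\int_0^r\zeta$ attains its minimum over $[0,1]$ at each point of the support. Hence $G(q_0)=G(q_1)$ and $G'(q_1)=0$.

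We also have $G'(q_0)=0$. This is clear if $q_0>0$. If $q_0=0$, the relation $p=p_{\chi'\circ p}$ forces $\chi'(0)=0=\zeta(0)$.

But $\chi'$ is convex, and $\zeta$ is strictly concave on $[q_0,q_1]$ because $\ell_p$ decreases strictly there. So $G'<0$ on $(q_0,q_1)$, which contradicts $G(q_0)=G(q_1)$. For $\beta\le\beta_c$ the splitting of \cite{BGGT} has zero defect. This establishes the following result.

\begin{theorem}\label{nohop}
Let $\alpha,\beta>0$. The analogical network is a sum of spin glasses if and only if $\beta\le1/(1+\sqrt\alpha)$. In particular, beyond the critical line the two sides of (\ref{bggt}) differ by at least $\delta(\alpha,\beta)>0$, whatever the choice of $\beta_1$ and $\beta_2$.
\end{theorem}

\begin{remark}
The proof identifies the obstruction. On the support of the order parameter, an exact Ising component would need a covariance with derivative $\zeta$. This function is concave, while the derivative of a mean field covariance is convex.
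\end{remark}

\subsection{The layered machines}

Assume $\varrho(M)>1$ and $\delta=0$. Each $\Psi(X_s,\nu_s)$ is nonpositive, and their sum is at least $-O(N)$. By (\ref{rem}), both $c_0$ and $c'$ are bounded on every layer. Let $\chi_s$ be the limiting series, now with their constant terms.

Average (\ref{dom}) over independent pairs from Lemma \ref{sym}(a), using Jensen's inequality for the diagonal terms of $Q$. By (\ref{small}) and continuity,
\[
G(r):=\sum_s\lambda_s\chi_s(r_s)-Q(r)\ge0\qquad\text{whenever all }r_s\in[0,1].
\]
Let $p=(p_s)$ minimize (\ref{hopf}). By (\ref{limsym}),
\[
\sum_s\lambda_s\Big[S(p_s)-\frac12\int\chi_s(p_s)\Big]+\frac12\int G(p)\le\sum_s\lambda_s\min\Big(S-\frac12\int\chi_s\Big).
\]
So each $p_s$ minimizes $S-\frac12\int\chi_s$, and $G$ vanishes on the closure $\Sigma$ of the range of $p$. Lemma \ref{dual}(b), applied first to the machine and then to its components, gives
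\begin{equation}\label{EL}
r_s=\Gamma_{(Mp)_s}\big((Mr)_s\big)<1,\qquad r_s=\Gamma_{\chi_s'\circ p_s}\big(\chi_s'(r_s)\big),\qquad r\in\Sigma .
\end{equation}
It follows that $\nabla G=0$ on $\Sigma$. If $r_s>0$, then $\partial_sG(r)=0$ because $r$ is a minimum of $G$. If $r_s=0$, then (\ref{EL}) gives $(Mr)_s=\chi_s'(0)=0$.

By (\ref{nonconst}), $\Sigma$ contains two distinct points $r\le r'$. By (\ref{EL}), if $r_t<r_t'$ and $M_{st}>0$, then $r_s<r_s'$. As $M$ is irreducible, all coordinates of $v=r'-r$ are positive.

On the segment from $r$ to $r'$, the derivative of $G$ is convex, vanishes at both ends, and has zero integral. So it vanishes identically, and $\sum_s\lambda_sv_s^3\chi_s'''=0$ along the segment. Therefore $\chi_s'(r)=a_s+\hat b_s^2r$ for some $a_s,\hat b_s\ge0$.

Put $W=\diag(\hat b_s^2)-M$. The equation $\nabla G=0$ now reads $a+Wr=0$ on $\Sigma$, so $Wv=0$. The matrix $W$ is symmetric for the weights $\lambda_s$. Hence $\sum_s\lambda_sv_sa_s=0$, and $a=0$. By the Perron--Frobenius theorem, $v$ spans the kernel of $W$. Thus $p_s=v_s\phi$ for a single nonconstant path $\phi$.

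The law of $p_s$ is the Parisi measure of the SK model at inverse temperature $\hat b_s$, and $\hat b_s>1$ because $p_s\neq0$. These measures are dilations of one another. By Theorem A of the appendix, all the $\hat b_s$ are equal. Then all the $p_s$ are equal, so $v$ is constant, and $Wv=0$ says that the machine is balanced.

For the converse take $C_s=N\lambda_s\varrho(M)R_s^2/2$. This is a splitting, since $M$ is symmetric for the weights $\lambda_s$. If $\varrho(M)\le1$, its limiting pressure is $0$, which is also an upper bound for the machine. If the machine is balanced, insert in every layer of (\ref{hopf}) the SK minimizer for $b^2=\varrho(M)$. This bounds the machine from above by the pressure of the splitting. These are the known cases \cite{ABCM,BS,CIM}, and the classification is complete.

\begin{theorem}\label{nomach}
A machine is a sum of spin glasses if and only if it is annealed or balanced. If $\varrho(M)>1$, then $0<\cG\le1$, and $\cG=1$ exactly for balanced machines.
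\end{theorem}

For the last assertion, note that $\cG=1$ means that the splitting $C_s=N\lambda_sb_s^2R_s^2/2$ has zero defect. For a balanced machine $\bq$ is constant, and this is the splitting just used.

\begin{remark}
In its glassy phase, a restricted Boltzmann machine is thus a sum of spin glasses only when its two layers have asymptotically the same size. A chain of three or more equal layers, with equal coupling variances between neighbors, never is.
\end{remark}

\section{Conclusions and Outlook}

In the replica symmetric approximation each party has a single overlap, and a choice of temperatures makes the square in the sum rule of \cite{BGGT} vanish. Once replica symmetry is broken, an exact decomposition requires the overlaps of the parties to be proportional at every level of the hierarchy. For the networks considered here, this happens only between Ising layers at the same effective temperature. In all other glassy cases the network is strictly less glassy than its components, and Theorem \ref{critical} gives the exact ratio at the transition.

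Three questions remain open. Our bounds on the defect $\delta$ are not quantitative. With external fields, the classification would need a version of Theorem A for a family of Parisi measures with two parameters. Finally, for binary patterns our results on $\cG$ cover only $\beta_c<\beta<1$. At lower temperatures retrieval states enter the competition, and it would be interesting to know their effect on $\cG$.

\section*{Appendix.\\Rigidity of the Parisi measure under dilations}

The plan is to express the mass of the top atom of the Parisi measure through the law of the local field $Y$. This mass is invariant under dilations. We show first that the law of the field moves strictly under them. Monotonicity in $|y|$ has been used in the study of the Parisi recursion at least since \cite{Panq}; here we also propagate it forward in time.

\begin{propA}
Let $h$ be a path with $T=\sup h>0$, and let $c>1$. Let $Y$ and $Y^c$ be the diffusions associated with $h$ and $ch$. The density of $|Y^c_{cT}|$ with respect to the law of $|Y_T|$ is nondecreasing and not constant.
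\end{propA}

\begin{proof}
All functions of $y$ below are even, and monotonicity refers to $y\ge0$. Write $F\preceq G$ if $G-F$ is nondecreasing. For $x\in[-1,1]$ and $v>0$ let
\[
T_{x,v}F(y)=\frac1x\ln\E e^{xF(y+\eta\sqrt v)},\qquad L_xF=F''+xF'^2,
\]
with the usual meaning at $x=0$. Let $K_F$ be the Markov kernel proportional to $e^{xF(y')-(y-y')^2/2v}dy'$. Folded onto $\R_+$, it has monotone likelihood ratio, because $\cosh(yy'/v)$ does. So $K_F$ preserves monotonicity. Differentiation gives
\[
T_{x,v}G-T_{x,v}F=\int_0^1K_{F+\theta(G-F)}(G-F)\,d\theta,\qquad 2\partial_vT_{x,v}F=L_xT_{x,v}F=K_FL_xF .
\]
We obtain two rules.
\begin{itemize}
\item[(i)] $T_{x,v}$ preserves the order $\preceq$.
\item[(ii)] If $L_xF$ is nonincreasing, then so is $L_xT_{x,v}F$, and $T_{x,cv}F\preceq T_{x,v}F$.
\end{itemize}

Suppose first that, on $[0,T)$, the function $x_h$ takes values $x_0\le\dots\le x_k$ on consecutive intervals of lengths $v_0,\dots,v_k$. Set $u_{k+1}=\ln\cosh$ and $u_j=T_{x_j,v_j}u_{j+1}$. These functions are convex. The transition kernel of $Y$ over the $j$-th interval is $K_{u_{j+1}}$. Multiplying the kernels, we find that $Y_T$ has density proportional to $\exp(x_ku_{k+1}-W_{k+1})$, where
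\[
W_1=\frac{y^2}{2v_0},\qquad W_{j+1}=T_{-1,v_j}(W_j+a_ju_j),\qquad a_j=x_j-x_{j-1}\ge0 .
\]
The $W_j$ are convex by Pr\'ekopa's theorem. Let $u_j^c$ and $W_j^c$ be the same functions with every $v_j$ multiplied by $c$.

We have $L_1\ln\cosh=1$. For even convex $F$, the function $F'^2$ is nondecreasing, so the hypothesis of (ii) persists when $x$ is lowered. By backward induction, $L_{x_j}u_{j+1}$, $L_{x_j}u_j$ and $u_j''$ are nonincreasing, and $u_j^c\preceq u_j$.

In the forward direction, $L_{-1}W_1$ is nonincreasing and $W_1^c\preceq W_1$. Moreover
\[
L_{-1}(W_j+a_ju_j)=L_{-1}W_j+a_ju_j''-a_j^2u_j'^2-2a_jW_j'u_j' .
\]
The last three terms are nonincreasing. By (ii) and induction, so is the whole expression, for every $j$. Hence, again by induction,
\[
W_{j+1}^c=T_{-1,cv_j}(W_j^c+a_ju_j^c)\preceq T_{-1,cv_j}(W_j+a_ju_j)\preceq W_{j+1}.
\]
The likelihood ratio is proportional to $\exp(W_{k+1}-W_{k+1}^c)$, so it is nondecreasing.

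For general $h$, approximate $x_h$ in $L^1[0,T]$ by nondecreasing step functions. The functions $\Phi_y$ converge uniformly, so the terminal values of the diffusions converge by Gronwall's lemma. The limiting laws $P$ of $|Y_T|$ and $P^c$ of $|Y_{cT}^c|$ have positive densities by Girsanov's theorem. The inequalities $P^c(J)P(I)\ge P^c(I)P(J)$, for intervals $I$ to the left of $J$, pass to the limit. So the ratio is still nondecreasing. Finally, the drifts are bounded by $1$, so $P$ and $P^c$ have Gaussian tails with the different variances $T$ and $cT$. Hence the ratio is not constant.
\end{proof}

Now let $b>1$. Let $p$ be the quantile function of the Parisi measure $\mu_b$, and put $h=b^2p$. Lopatto \cite{Lopatto} proved that, in zero field and for every $b>1$, the support of $\mu_b$ is an interval $[0,q_b]$ with $q_b>0$. Since $p=p_h$, we have $\Gamma_h(t)=t/b^2$ on $[0,T]$, where $T=b^2q_b$. By (F1),
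\[
0=\Gamma_h''=\E\big[\Phi_{yyy}^2-2x_h\Phi_{yy}^3\big]\qquad\text{almost everywhere on }[0,T].
\]
At time $T$ we have $\Phi_{yy}=\sech^2y$. Letting $t\uparrow T$ gives
\begin{equation}\label{atom}
1-\mu_b(\{q_b\})=2\,\frac{\E[\sech^6(Y_T)\sinh^2(Y_T)]}{\E[\sech^6(Y_T)]} .
\end{equation}

Suppose that $\mu_{b'}$ is a dilation of $\mu_b$. Its path $h'$ is then $ch$ for some $c>0$, and the left side of (\ref{atom}) is the same for both measures. Exchanging their roles if necessary, assume $c\ge1$. If $c>1$, the right side is strictly larger for $ch$. This follows from Proposition A and Chebyshev's covariance inequality, under the law of $|Y_T|$ weighted by $\sech^6$. So $c=1$. Then $h'=h$, the two quantile functions both equal $p_h$, and $b'=b$. We have proved the result used in Section Three.

\begin{thmA}
Let $b,b'>1$. If the Parisi measure of the zero field SK model at inverse temperature $b'$ is the image of the one at $b$ under a map $q\mapsto aq$, $a>0$, then $b=b'$.
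\end{thmA}

\end{document}
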